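\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\rr}{\mathbb R}
\newcommand{\zz}{\mathbb Z}
\newcommand{\ex}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Hh}{\mathcal H}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\Ll}{\mathcal L}
\newcommand{\dl}{\delta}
\newcommand{\e}{\varepsilon}
\newcommand{\sg}{\sigma}
\newcommand{\al}{\alpha}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\para}[1]{\medskip\noindent{\bf #1}}

\begin{document}
\title{A Coupling Proof of Value Convergence for a Class of Non-Zero-Sum
Investment and Reinsurance Games with Jumps and Regime Switching}
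\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short proof of the theorem of Bui, Cheng, Jin, and Yin that the value functions of their Markov chain approximation converge to those of a game between two insurers, for utilities of polynomial growth. We state the conditions left implicit in that theorem: compact action sets, continuous coefficients of linear growth (locally Lipschitz for the market index), a moment bound on the claims, admissible step sizes, and convergence of the competitor's lattice strategy to its equilibrium strategy. The latter may be any admissible process, or a continuous feedback that is locally Lipschitz in the surplus. We couple the controlled chain with the jump diffusion by a smoothing device of Sakhanenko. Both inequalities between the values follow from this coupling and Gronwall's inequality.

\bigskip\noindent{\bf Key Words.} Markov chain approximation, coupling, non-zero-sum game, reinsurance, regime switching.
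\end{abstract}

\section{Introduction}\label{sec:intro}

An insurer manages its surplus by investing part of it and by ceding part of its claims. When two insurers measure their success against each other, these decisions form a non-zero-sum stochastic differential game. \citet{BSYY} solved such a game for a diffusion approximation with exponential utilities. \citet{BCJY} kept the jumps caused by claims and allowed both proportional and excess-of-loss reinsurance. They replaced the dynamics by a controlled Markov chain on a lattice. Their main result (Theorem 4.5 of the arXiv version, whose numbering we use) is that each insurer's lattice value converges to its value against the competitor's equilibrium strategy.

Several methods are available for results of this kind. \citet{BCJY} follow \citet{KD}. One passes to relaxed controls, proves tightness, identifies the limits through martingale problems, and returns to ordinary controls by a chattering lemma. \citet{BS} deduce convergence of monotone schemes from a comparison principle for viscosity solutions, and \citet{BKN} deduce it from a comparison principle for convex semigroups. \citet{Krylov} solves an auxiliary control problem with shaken coefficients and mollifies its value, which also gives rates for Lipschitz data; see \citet{JPR} and \citet{PR}. Recently, \citet{PradhanR} treated Euler approximations of regime-switching diffusions controlled through the drift.

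The work closest to ours concerns strong approximation. \citet{Sakh} couples two random walks with matching moments by adding a small smooth random variable, comparing steps in total variation, and carrying that variable from one step to the next. \citet[Lemma 3.2]{Dol} extended the construction to martingales in order to approximate $G$-expectations, and \citet{Tan} used this technique for rates in path-dependent control of diffusions. The coupling below is an adaptation of theirs, and we prove it in full. It is also related to the intertwining construction of \citet{DF}.

In this work, we start from the observation that local consistency is exactly the input this coupling needs. Let $G$ be a small independent random vector with a smooth density. Local consistency says that $G$ plus one step of the chain, and $G$ plus one Euler step of length $\dl$, have laws within $o(\dl)$ in total variation. There are $O(1/\dl)$ steps. Hence the chain can be built so that, with high probability, it satisfies the Euler equation up to a telescoping sum of copies of $G$.

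This approach has three advantages. First, claims, regime switches, upwind differences, and rounding are all handled by the same one-step estimate. Second, renewing $G$ from time to time lets the chain imitate any continuous-time control, so one lemma yields both inequalities between the values. Third, the tools are elementary: Taylor's and Dynkin's formulas, maximal coupling, and Gronwall's inequality. We need no relaxed controls, tightness in path space, martingale problem, comparison principle, auxiliary control problem, or optimal control.

The statement in \citet{BCJY} lists only polynomial growth of the utilities. Its proof also relies on compact action sets, well-posed dynamics with continuous coefficients and enough moments, valid transition probabilities, and the fact that the competitor's limiting control is the equilibrium one. Conditions (A1)--(A5) below are our precise form of these requirements. In particular, convergence of the competitor's strategy is a hypothesis, and the statement is false if it is simply dropped.

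The paper proceeds as follows. Section \ref{sec:form} describes the game, and Section \ref{sec:num} recalls the chain. Section \ref{sec:con} contains the proof. Section \ref{sec:exam} gives the counterexample just mentioned, and Section \ref{sec:rem} closes with some remarks.

\section{Formulation}\label{sec:form}

Let $\al$ be a Markov chain on a finite set $\M\subset\mathbb N$ with generator $(q_{ii'})$. Let $W_S,W_Z$ be Brownian motions, and let $N_j$, $j=1,2$, be Poisson measures with intensities $\la_j\,dt\,\Pi_j(d\rho)$, where $\Pi_j$ is a probability measure on $\rr_+$. These objects are independent, and $\{\F_t\}$ is their augmented filtration. The horizon is $T<\infty$. Constants $K$ and $K_R$ may change from line to line, but never depend on the step sizes or the controls.

\subsection{Insurance Model}

Fix $k\in\{1,2\}$ and let $l$ be the other index. Insurer $j$ chooses $u_j=(a_j,b_j)\in\U_j$, where $a_j$ is the retention level and $b_j$ is the amount held in the risky asset. Of a claim $q$ it pays $\tilde q(q,a)=aq$ under proportional reinsurance, and $\tilde q(q,a)=q\wedge a$ under excess-of-loss reinsurance. The market index $Z$ and the relative surplus $X=X_k$ satisfy
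\begin{equation}\label{model}
\begin{split}
dZ={}&\mu_Z(t,Z)\,dt+\sg_Z(t,Z)\,dW_Z,\\
dX={}&\big\{rX+(b_k-\ka_kb_l)(\mu_S-r)+c_k-\ka_kc_l-g(a_k)+\ka_kg(a_l)\big\}dt
 +(b_k-\ka_kb_l)\sg_S\,dW_S\\
&-\int\tilde q(q_k,a_k)\,N_k(dt,d\rho)+\ka_k\int\tilde q(q_l,a_l)\,N_l(dt,d\rho).
\end{split}
\end{equation}
Here $r$ depends on $\al(t-)$, the functions $\mu_S,\sg_S,c_j$ depend on $(\al(t-),Z(t))$, and $q_j=q_j(\al(t-),Z(t),\rho)$. We write $w=(Z,\al)$ for the uncontrolled coordinates and $Y=(X,w)\in\rr^3$ for the state. The utility $U_k$ is continuous, with $|U_k(x)|\le K(1+|x|^{k_0})$. Its concavity is not needed. We assume the following.
\begin{itemize}
\item[(A1)] The sets $\U_1,\U_2\subset\rr_+\times\rr$ are compact.
\item[(A2)] The functions $g,\mu_S,\sg_S,c_j,\mu_Z,\sg_Z$ are continuous and grow at most linearly in $z$, and $\mu_Z,\sg_Z$ are locally Lipschitz in $z$. The claim size $q_j(i,z,\rho)$ is continuous in $z$, and $0\le q_j\le(1+|z|)\bar q(\rho)$, where $\int\bar q^{\,\beta}d\Pi_j<\infty$ for some $\beta\ge2$ with $\beta>k_0$.
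\end{itemize}
Local Lipschitz conditions are understood to hold uniformly on bounded sets of the other variables.

\subsection{Control Problem}

A control is \emph{admissible} if it is predictable with values in the action set. Let $u_l^*$ be the competitor's equilibrium strategy. It can be held fixed either as a feedback or as a process, and we treat both readings.
\begin{itemize}
\item[(A3)] One of the following holds.
\begin{itemize}
\item[(F)] $u_l^*(t)=\psi(t,Y(t-))$, where $\psi=(\psi_a,\psi_b)$ is continuous, and $\psi$ and $g\circ\psi_a$ are locally Lipschitz in $x$.
\item[(O)] $u_l^*$ is any admissible process adapted to the filtration of $w$.
\end{itemize}
\end{itemize}
Remark \ref{rem:noise} adds the driving noises to $w$, after which (O) admits every admissible process. For the system started from $Y(t)=y$, put
\[
J^k(t,y,v_k)=\ex\,U_k(X(T)),\qquad V^k(t,y)=\sup_{v_k}J^k(t,y,v_k),
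\]
where insurer $k$ uses the admissible control $v_k$ and insurer $l$ uses $u_l^*$.

\begin{rem}\label{rem:rand}
Letting $v_k$ depend also on random variables independent of the model does not change $V^k$. Indeed, fixing their values leaves an admissible control, and Fubini's theorem applies.
\end{rem}

\subsection{Vector Form of the Dynamics}

We drive $\al$ by Poisson clocks in the usual way. The clock $(i,i')$, $i\ne i'$, has rate $q_{ii'}$ and adds $(i'-i)I_{\{\al(t-)=i\}}$ to $\al$. Its rings while $\al(t-)\ne i$ are supplied by an independent Poisson process. By Remark \ref{rem:rand}, we may include the clocks in $\F_t$. Together with $N_1$ and $N_2$, they form one Poisson measure $\mathcal N$ with intensity $dt\,\nu(d\rho)$, where $\nu$ is finite. Let $W=(W_S,W_Z)'$. For a triple $C=(\mu,\sg,\gamma(\cdot))$ of drift, diffusion, and jump coefficients, write
\[
C\cdot dM=\mu\,dt+\sg\,dW+\int\gamma(\rho)\,\mathcal N(dt,d\rho),\qquad
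\|C\|^2=|\mu|^2+|\sg|^2+\int|\gamma|^2d\nu .
\]
For predictable $C(\cdot)$ and stopping times $\theta\le T+1$, the It\^o isometry gives
\begin{equation}\label{iso}
\ex\Big|\int_0^\theta C(s)\cdot dM(s)\Big|^2\le K\,\ex\int_0^\theta\|C(s)\|^2ds .
\end{equation}
System \eqref{model} now reads
\begin{equation}\label{sde}
dY(s)=C(s,Y(s-),v(s))\cdot dM(s).
\end{equation}
In case (F), we substitute $\psi$ into $C$, and the control is $v=v_k$. In case (O), the control is the pair $v=(v_k,u_l^*)$. Superscripts $x$ and $w$ will denote components. By (A1)--(A3) and dominated convergence, $C$ has the following properties.
\begin{itemize}
\item[(C)] $C$ is continuous for $\|\cdot\|$ and has linear growth in $y$. The part $C^w$ depends only on $(s,w)$ and is locally Lipschitz in $w$. The part $C^x$ is locally Lipschitz in $x$.
\end{itemize}
Solving first for $w$ and then for $X$ gives a unique solution of \eqref{sde} for each control. Coefficients and controls are frozen after time $T$.

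\section{Numerical Algorithm}\label{sec:num}

Let $h,\dl\in(0,1)$ be the space and time steps, and let $t_n=n\dl$ and $N=\lfloor T/\dl\rfloor$. The chain lives on the nodes $y=(x,z,i)\in h\zz\times h\zz\times\M$. Let $(\mu_1,\sg_1)$ and $(\mu_2,\sg_2)$ be the drift and volatility of $X$ and of $Z$ at the current time, node, and actions.

With probability $\la_j\dl$, insurer $j$ has a claim with mark $\rho\sim\Pi_j$, and $x$ makes the corresponding jump in \eqref{model}, rounded to $h\zz$. If there is no claim, the chain moves with the probabilities
\begin{equation}\label{prob}
p_D(y,y\pm he_j)=\frac{\dl}{h}\,\mu_j^\pm+\frac{\dl}{2h^2}\,\sg_j^2\quad(j=1,2),\qquad
p_D\big(y,(x,z,i')\big)=q_{ii'}\dl\quad(i'\ne i),
\end{equation}
and otherwise stays at $y$. Here $e_j$ are the coordinate vectors and $\mu^\pm=\max(\pm\mu,0)$. This is the chain (3.4), (3.6) of \citet{BCJY}, with misprints corrected. We denote its transition probabilities by $p_n(y,y'|u)$.

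Since the coefficients are unbounded, the numbers in \eqref{prob} may add up to more than one at distant nodes. At a node where this happens for some time and action, we hold the chain still. We let $h,\dl\to0$ along a sequence satisfying the following conditions.
\begin{itemize}
\item[(A4)] Each bounded set eventually contains no such node. (This holds if $\dl=o(h^2)$.)
\item[(A5)] The competitor's lattice strategy converges to $u_l^*$, in the following sense.
\begin{itemize}
\item[(F)] It is a feedback $\psi^{h,\dl}$, and $\psi^{h,\dl}-\psi\to0$ uniformly on bounded sets of grid points.
\item[(O)] It is a function of the $w$-part of the chain's history. For any controls of insurer $k$, the piecewise constant interpolations of that part and of the competitor's actions converge jointly in law to $(w,u_l^*)$, as random elements of $L^2(dt)$.
\end{itemize}
\end{itemize}
As in \eqref{sde}, $u$ stands for $u_k$ in case (F), where $\psi^{h,\dl}$ is built into $p_n$, and for $(u_k,u_l)$ in case (O).

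\begin{defn}\label{def:chain}
A \emph{controlled chain} is a sequence $(\xi_n,u_n)$, adapted to some filtration $\{\Hh_n\}$, in which the competitor follows its lattice strategy and
\[
P(\xi_{n+1}=y'\mid\Hh_n)=p_n(\xi_n,y'|u_n).
\]
The value $V^{k,h,\dl}(t_n,y)$ is the supremum of $\ex\,U_k(\xi_N^x)$ over controlled chains started from $\xi_n=y$.
\end{defn}

Backward induction over the countable set of histories shows that the supremum is approached by controls that are functions of the chain's own history. In case (F), it gives the recursion used in computation,
\[
V^{k,h,\dl}(t_n,y)=\sup_{u\in\U_k}\sum_{y'}p_n(y,y'|u)\,V^{k,h,\dl}(t_{n+1},y'),\qquad V^{k,h,\dl}(t_N,y)=U_k(x).
\]

\section{Convergence of Numerical Approximation}\label{sec:con}

Fix an initial time and a state $y_0$, and start the chain from grid times and nodes that converge to them. We reset both clocks to zero. Thus $Y(0)=y_0$, $\xi_0\to y_0$, and the chain makes $N$ steps with $t_N\to T$. Its $n$th step uses the coefficients at time $t_n+o(1)$. We mostly suppress $h$ and $\dl$, and all limits are taken as $h,\dl\to0$.

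\subsection{Representation of the Approximating Chain}

For a triple $C$ that does not vary in time, let $C\cdot\Delta_nM=\int_{t_n}^{t_{n+1}}C\cdot dM$. Let $\|\varphi\|_4$ be the sum of the supremum norms of $\varphi$ and its derivatives up to order four. We first record local consistency and the usual moment bounds.

\begin{lem}\label{lem:cons}
For each $R$ there are numbers $\epsilon_R=\epsilon_R(h,\dl)\to0$ such that
\begin{equation}\label{cons}
\Big|\sum_{y'}p_n(y,y'|u)\varphi(y')-\ex\,\varphi\big(y+C(t_n,y,u)\cdot\Delta_nM\big)\Big|\le\dl\,\epsilon_R\|\varphi\|_4
\end{equation}
for all $n$ and $u$, all nodes with $|y|\le R$, and all $\varphi\in C_b^4(\rr^3)$. Moreover, for all controls,
\begin{equation}\label{mom}
\ex|\xi_N|^\beta+\ex|Y(T)|^\beta\le K,\qquad
P\Big(\max_{n\le N}|\xi_n|>R\Big)+P\Big(\sup_{s\le T+1}|Y(s)|>R\Big)\le KR^{-\beta}.
\end{equation}
\end{lem}

\para{Proof.}
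Freeze $C=C(t_n,y,u)$. The L\'evy process $\int C\cdot dM$ has generator
\[
\Ll_C\varphi=\mu\cdot\nabla\varphi+\tfrac12\operatorname{tr}(\sg\sg'\nabla^2\varphi)+\int[\varphi(\cdot+\gamma(\rho))-\varphi]\,\nu(d\rho).
\]
By Dynkin's formula applied twice, the expectation in \eqref{cons} is $\varphi(y)+\dl\Ll_C\varphi(y)$, with error at most $K_R\dl^2\|\varphi\|_4$. By (A4), \eqref{prob}, and Taylor's formula, the sum is eventually $\varphi(y)+\dl\Ll_{\bar C}\varphi(y)$, with error at most $K_R\dl(h+\dl)\|\varphi\|_4$. Here $\bar C$ is the triple used by the chain. It differs from $C$ only through the shift of time and the use of $\psi^{h,\dl}$ for $\psi$. Hence $\|\bar C-C\|\to0$ uniformly for $|y|\le R$, and \eqref{cons} follows.

Let $\Psi(y)=(1+|y|^2)^{\beta/2}$, so that $|\nabla^j\Psi(y)|\le K\Psi(y)(1+|y|)^{-j}$ for $j=1,2$. A step without a claim is bounded by $K$, has mean of size at most $K\dl(1+|y|)$, and has second moment at most $K\dl(1+|y|)^2$. A claim has probability at most $K\dl$ and multiplies $\Psi$ by at most $K(1+\bar q(\rho)^\beta)$. Taylor's formula therefore gives $\sum_{y'}p_n(y,y'|u)\Psi(y')\le(1+K\dl)\Psi(y)$. Likewise $\Ll_{C(s,y,u)}\Psi(y)\le K\Psi(y)$. So $e^{-Kt_n}\Psi(\xi_n)$ and $e^{-Ks}\Psi(Y(s))$ are nonnegative supermartingales, which proves \eqref{mom}. \qed

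\medskip
For $s\in(t_n,t_{n+1}]$, put $[s]=t_n$, $\xi(s)=\xi_n$, and $u(s)=u_n$. After $t_N$, keep $\xi(\cdot)$ and $u(\cdot)$ constant. The next lemma builds the chain on the probability space of the model, close to the process
\begin{equation}\label{hat}
\widehat Y(t)=\xi_0+\int_0^tC([s],\xi(s),u(s))\cdot dM(s).
\end{equation}
The construction uses auxiliary i.i.d.\ uniform variables, independent of the model. Stochastic integrals refer to the filtration $\widetilde\F_t$ generated by $\F_t$ and all of these variables.

\begin{lem}\label{lem:couple}
Let $\e\in(0,1)$. Divide the time indices into $m$ blocks of consecutive integers, and let $n^*$ be the first index of the block containing $n$. Prescribe each $u_n$ as a function of $\xi_0,\dots,\xi_n$ and of a finitely valued $\F_{t_{n^*}}$-measurable variable. Then there is a controlled chain with these controls such that $\xi_n$ is $\widetilde\F_{t_n}$-measurable and, for every $R$,
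\begin{equation}\label{close}
P\Big(\max_{n\le N}|\xi_n-\widehat Y(t_n)|>2m\e\Big)\le K\e^{-4}\epsilon_R+KR^{-\beta}.
\end{equation}
\end{lem}

\para{Proof.}
Rescale a fixed smooth probability density to obtain a density $f$ supported in the ball of radius $\e$. Its derivatives up to order four have $L^1$ norms at most $K\e^{-4}$.

\underline{Step 1}: One transition. Fix $(n,y,u)$. Let $G\sim f$ and $\zeta\sim p_n(y,\cdot|u)$ be independent of each other and of the model. For a Borel set $B$, the function
\[
\varphi(y')=P(y'+G\in B)=\int_Bf(a-y')\,da
\]
satisfies $\|\varphi\|_4\le K\e^{-4}$. Thus, for $|y|\le R$, \eqref{cons} says that
\[
\sup_B\big|P(\zeta+G\in B)-P\big(y+G+C(t_n,y,u)\cdot\Delta_nM\in B\big)\big|\le K\dl\e^{-4}\epsilon_R .
\]
Any two laws have a maximal coupling, in which the probability of disagreement equals this supremum. Hence there is a triple $(A,\zeta,G')$ such that
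\begin{itemize}
\item[(a)] $A$ has the law of $y+G+C(t_n,y,u)\cdot\Delta_nM$;
\item[(b)] $\zeta\sim p_n(y,\cdot|u)$ and $G'\sim f$ are independent;
\item[(c)] $P(A\ne\zeta+G')\le K\dl\e^{-4}\epsilon_R$ whenever $|y|\le R$.
\end{itemize}
Let $\Gamma_{n,y,u}(a,\cdot)$ be the conditional law of $(\zeta,G')$ given $A=a$. Only countably many $(n,y,u)$ occur below, so measurability in these parameters is automatic.

\underline{Step 2}: Iteration. At the first index $n$ of each block, draw a new independent $G_n\sim f$. At every index $n<N$, set
\[
A_n=\xi_n+G_n+C(t_n,\xi_n,u_n)\cdot\Delta_nM,
\]
and use a new auxiliary variable to draw $(\xi_{n+1},G'_{n+1})$ from $\Gamma_{n,\xi_n,u_n}(A_n,\cdot)$. If $n+1$ is in the same block as $n$, put $G_{n+1}=G'_{n+1}$.

Let $\Hh_n=\sg(\xi_0,\dots,\xi_n)\vee\F_{t_{n^*}}$. We claim that $G_n$ has density $f$ and is independent of $\Hh_n$. This is clear at the start of a block. Suppose it holds at $n$. The noise on $(t_n,t_{n+1}]$ is independent of $\Hh_n\vee\sg(G_n)$. So, given $\Hh_n$, the variable $A_n$ has the law in (a) with $(y,u)=(\xi_n,u_n)$. Consequently, given $\Hh_n$, the triple $(A_n,\xi_{n+1},G'_{n+1})$ has the law constructed in Step 1. By (b), $\xi_{n+1}$ has the required transition law, and $G'_{n+1}\sim f$ is independent of $\Hh_n\vee\sg(\xi_{n+1})$. Within a block this $\sg$-algebra is $\Hh_{n+1}$. The claim follows by induction, and $(\xi_n,u_n)$ is a controlled chain.

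\underline{Step 3}: Telescoping. By (c) and \eqref{mom}, outside an event whose probability is at most the right side of \eqref{close}, we have $A_n=\xi_{n+1}+G'_{n+1}$ for all $n<N$. That is,
\[
\xi_{n+1}-\xi_n-C(t_n,\xi_n,u_n)\cdot\Delta_nM=G_n-G'_{n+1}.
\]
The right side telescopes within each block, so each block contributes at most $2\e$ to $|\xi_n-\widehat Y(t_n)|$. \qed

\subsection{Convergence of Approximating Markov Chains}

From now on, let $\e=\e(h,\dl)\to0$ so slowly that $\e^{-4}\epsilon_R\to0$ for every integer $R$. We use only divisions into blocks with $m\e\to0$. The probability in \eqref{close} then tends to zero.

\begin{thm}\label{thm:path}
Let $(\xi_n,u_n)$ be given by Lemma \ref{lem:couple}. Let $Y=(X,w)$ solve \eqref{sde} under an $\widetilde\F_t$-predictable control $v$, which may depend on $h$ and $\dl$. Then
\begin{itemize}
\item[(i)] $\xi^w(\cdot)\to w(\cdot)$ in $L^2[0,T]$, in probability;
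\item[(ii)] if $\ex\int_0^T|u(s)-v(s)|\,ds\to0$, then $\ex|U_k(\xi_N^x)-U_k(X(T))|\to0$.
\end{itemize}
\end{thm}

\para{Proof.}
Fix $R$. Let $\theta$ be the smallest of $t_N$, the first time that $|Y|>R$, and the first $t_n$ at which $|\xi_n|>R$ or $|\xi_n-\widehat Y(t_n)|>2m\e$. By \eqref{mom} and \eqref{close},
\begin{equation}\label{stop}
\limsup P(\theta<t_N)\le KR^{-\beta}.
\end{equation}
Put $D(t)=\widehat Y(t\wedge\theta)-Y(t\wedge\theta)$. For $s<\theta$, we have $\xi(s)-Y(s)-D(s)=\xi(s)-\widehat Y(s)$. Applying \eqref{iso} over the interval $([s],s]$ gives
\begin{equation}\label{interp}
\ex\big[|\xi(s)-Y(s)-D(s)|^2I_{\{s<\theta\}}\big]\le8(m\e)^2+K_R\dl\to0 .
\end{equation}

Subtract \eqref{sde} from \eqref{hat}. By \eqref{iso}, (C), and \eqref{interp},
\begin{equation}\label{gron}
\ex|D^w(t)|^2\le o(1)+K_R\,\ex\int_0^{t\wedge\theta}|\xi^w(s)-w(s)|^2ds\le o(1)+K_R\int_0^t\ex|D^w(s)|^2ds,
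\end{equation}
uniformly in $t\le t_N$. Gronwall's inequality and \eqref{interp} yield $\ex\int_0^\theta|\xi^w-w|^2ds\to0$. The interval between $t_N$ and $T$ is negligible by \eqref{mom}. Letting $R\to\infty$ in \eqref{stop} proves (i).

For (ii), property (C) provides a bounded modulus of continuity $\omega_R$ such that, for $s<\theta$,
\[
\|C^x([s],\xi,u)-C^x(s,Y,v)\|\le K_R|\xi^x-X|+\omega_R\big(\dl+|\xi^w-w|+|u-v|\big),
\]
where all processes are evaluated at $s$. The last term tends to zero in $L^2(ds\times dP)$ on $\{s<\theta\}$, by bounded convergence. So \eqref{gron} also holds for the $x$-components, and $\ex|D^x(t_N)|^2\to0$. With \eqref{close} and \eqref{stop}, this gives $\xi_N^x-X(t_N)\to0$ in probability. Also $X(t_N)-X(T)\to0$ in probability, by \eqref{iso} and \eqref{mom}. Finally, $\xi_N^x$ and $X(T)$ are bounded in $L^\beta$, and $U_k$ is continuous with growth of order $k_0<\beta$. Hence $U_k(\xi_N^x)-U_k(X(T))$ tends to zero in probability and is uniformly integrable. \qed

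\subsection{Convergence of the Value Functions}

\begin{thm}\label{thm:main}
Let $k\in\{1,2\}$, let $U_k$ be continuous and of polynomial growth, and assume {\rm(A1)--(A5)}. If the grid points $(t^{h,\dl},y^{h,\dl})$ converge to $(t,y_0)$, then
\[
V^{k,h,\dl}(t^{h,\dl},y^{h,\dl})\to V^k(t,y_0)\qquad\text{as }h,\dl\to0 .
\]
\end{thm}

\para{Proof.}
We reset the clocks as above and omit the initial data from the notation. Write $u_k(\cdot)$ and $u_l(\cdot)$ for the interpolated actions of the two insurers in a chain given by Lemma \ref{lem:couple}. We use the implication
\begin{equation}\label{key}
\ex\int_0^T|u_k(s)-v_k(s)|\,ds\to0\quad\Longrightarrow\quad\ex\,U_k(\xi_N^x)-J^k(v_k)\to0 .
\end{equation}
In case (F) this is Theorem \ref{thm:path}(ii). Step 3 verifies it in case (O).

\underline{Step 1}: Upper bound. Choose a control that is a function of the chain's history and is within $\dl$ of optimal. Apply Lemma \ref{lem:couple} with one block, and use $v_k=u_k(\cdot)$ in the continuous model. By \eqref{key} and Remark \ref{rem:rand},
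\[
V^{k,h,\dl}\le\ex\,U_k(\xi_N^x)+\dl=J^k(v_k)+o(1)\le V^k+o(1).
\]

\underline{Step 2}: Lower bound. Fix an admissible $v_k$. Being predictable, it is a limit in $L^1(ds\times dP)$ of step processes $\sum_{j<m}\chi_jI_{(s_j,s_{j+1}]}$, where the $s_j$ are deterministic and $\chi_j$ is $\F_{s_j}$-measurable with finitely many values in $\U_k$. Round each $s_j$ up to a grid time, and begin a block there. The resulting control is allowed in Lemma \ref{lem:couple}. Run through these approximations so slowly that $m(\e+\dl)\to0$. Then \eqref{key} applies, and
\[
V^{k,h,\dl}\ge\ex\,U_k(\xi_N^x)\to J^k(v_k).
\]
Taking the supremum over $v_k$ gives $\liminf V^{k,h,\dl}\ge V^k$.

\underline{Step 3}: Proof of \eqref{key} in case (O). By Theorem \ref{thm:path}(ii), it suffices to show that $\ex|u_l-u_l^*|_2\to0$, where $|\cdot|_2$ is the norm of $L^2[0,T]$. The process $u_l^*$ is a bounded Borel function of the path $w\in L^2[0,T]$. So, for any $\eta>0$, there is a bounded continuous map $\Phi$ between the $L^2$ spaces with $\ex|u_l^*-\Phi(w)|_2<\eta$. Then
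\[
\ex|u_l-u_l^*|_2\le\ex|u_l-\Phi(\xi^w)|_2+\ex|\Phi(\xi^w)-\Phi(w)|_2+\eta .
\]
By (A5), the first term tends to $\ex|u_l^*-\Phi(w)|_2<\eta$. By Theorem \ref{thm:path}(i), the second tends to zero. Since $\eta$ is arbitrary, the proof is complete. \qed

\begin{rem}\label{rem:gen}
After Lemma \ref{lem:cons}, the coefficients and transition probabilities entered only through (C), \eqref{cons}, and \eqref{mom}. Theorem \ref{thm:main} therefore holds in any dimension, for any chains on countable state spaces with these properties. For instance, one may take $x=(x_1,x_2)$ and let $\psi$ depend on both surpluses, provided the chain satisfies \eqref{cons} and \eqref{mom} for the joint system. Bounded continuous claim rates $\la_j(i,z)$ are also covered, since thinning $N_j$ with an extra uniform mark preserves (C) and the proof of Lemma \ref{lem:cons}.
\end{rem}

\begin{rem}\label{rem:noise}
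To allow every admissible $u_l^*$ in (O), append to $w$ the processes $W_S$, $W_Z$, and $\int_0^\cdot\!\int(1+\arctan\rho)\,N_j(ds,d\rho)$, $j=1,2$. Then $w$ generates the original filtration, and (C) still holds. Like \citet{BCJY}, we let the chain keep a record of its noise. The following rules do so without changing the law of the old coordinates.

A claim adds $1+\arctan\rho$ to its record. If $|\sg_j|\ge\sqrt h$, the corresponding Brownian record moves by $\pm h/\sg_j$ whenever the move $\pm he_j$ arises from the term $\dl\sg_j^2/(2h^2)$ in \eqref{prob}. If $|\sg_j|<\sqrt h$, it moves by $\pm\sqrt\dl$ according to an independent fair coin. The increments of all records are rounded to $\dl^2\zz$.

Before rounding, in a step without a claim, the increment of a Brownian record has mean zero, variance $\dl$, and size at most $\sqrt h+\sqrt\dl$. Its covariance with the increment of the $j$th coordinate is within $\dl\sqrt h$ of $\dl\sg_j$, and its other covariances vanish. So the Taylor expansions in Lemma \ref{lem:cons} remain valid, with $K_R(\sqrt h+\sqrt\dl)$ added to $\epsilon_R$. Hence Theorem \ref{thm:main} applies, with (A5) read for the enlarged $w$.
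\end{rem}

\section{An Example}\label{sec:exam}

We show that (A5) cannot be replaced by the requirement that the insurers play some Nash equilibrium of the lattice game. Take one regime, a constant index, no claims, and strictly concave utilities of polynomial growth. Let $r=\mu_S=c_j=g=0$, $\sg_S=1$, $b_j\in\{0,1\}$, $\ka_1=1$, and $\ka_2=1/2$. Then
\[
dX_1=(b_1-b_2)\,dW_S,\qquad dX_2=(b_2-\tfrac12b_1)\,dW_S .
\]
Both surpluses are martingales, so zero volatility is optimal whenever it is available, by Jensen's inequality. Thus the constant pair $(b_1,b_2)=(0,0)$ is an equilibrium. So is $(1,1)$: insurer 1 has zero volatility, and insurer 2 has squared volatility $1/4$ whatever it does. The same reasoning applies on the lattice, because \eqref{prob} involves only the squared volatility.

At the lattice equilibrium $(0,0)$, the value of insurer 2 tends to $U_2(x_2)$. At the continuous equilibrium $(1,1)$, its value is $\ex\,U_2(x_2+\frac12W_S(T))<U_2(x_2)$. A condition linking the lattice strategies to the chosen equilibrium is therefore necessary.

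\section{Concluding Remarks}\label{sec:rem}

In this paper, we proved the value convergence theorem of \citet{BCJY}, under (A1)--(A5), by placing the chain and the jump diffusion on one probability space. The upper bound uses a lattice control in the continuous model, and the lower bound uses a continuous-time control on the lattice. The volatility may be controlled and may vanish, and no regularity of the value function is required.

The equilibrium property of $u_l^*$ was never used, so the result holds for the best-response value against any strategy satisfying (A3) and (A5). At a lattice equilibrium, each insurer's payoff is its best-response value. These payoffs therefore converge whenever the equilibrium strategies converge as in (A3) and (A5). We have not addressed the existence of equilibria, the convergence of the strategies themselves, or closed-loop play against feedbacks that are not locally Lipschitz in the surplus.

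\end{document}
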